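# A Weighted $K_{t,t}$-Free $t$-Factor Algorithm for General Graphs and $t\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an integer $t\ge3$. We give a strongly polynomial algorithm that finds a minimum-weight $K_{t,t}$-free $t$-factor in an arbitrary simple graph, provided that the weights are vertex-induced on every forbidden $K_{t,t}$. Earlier weighted algorithms require a bipartite graph or maximum degree at most $t+1$. Under the same assumptions we prove two structural theorems. The optimal value is already enforced by a vertex-disjoint subfamily of the forbidden subgraphs, and it is an M-convex function of the degree sequence. For $t=2$, we solve the problem with vertex-induced weights when the forbidden squares are edge-disjoint.

## 1 Introduction

All graphs in this paper are simple and undirected. Given $G=(V,E)$ and $b\in\mathbf Z_+^V$, an edge set is a *$b$-factor* if its degree at each vertex $v$ equals $b(v)$, and a *$b$-matching* if that degree is at most $b(v)$. Let $\mathcal K$ be a family of subgraphs isomorphic to $K_{t,t}$. An edge set is *$\mathcal K$-free* if it includes no member of $\mathcal K$. It is *$K_{t,t}$-free* if this holds for the family of all such subgraphs. A weight vector $w\in\mathbf Q^E$ is *vertex-induced* on a subgraph $K$ if some $\pi:V(K)\to\mathbf Q$ satisfies $w(uv)=\pi(u)+\pi(v)$ on all edges of $K$.

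In bipartite graphs these factors are well understood. The unweighted problem was settled by Hartvigsen [6] for $t=2$, and by Frank [4] and Pap [18] for general $t$. Arbitrary weights make it NP-hard already for $t=2$ (Király; see [4]). For weights that are vertex-induced on every forbidden subgraph, Makai [12] gave a linear programming description and Takazawa [19] a strongly polynomial primal-dual algorithm; see also [16]. Takazawa's algorithm produces an optimal dual solution supported on pairwise disjoint copies of $K_{t,t}$.

Much less is available for nonbipartite graphs. When the maximum degree is at most $t+1$, Bérczi and Végh [2] solved the unweighted problem, and Paluch and Wasylkiewicz [17] solved the vertex-induced weighted problem for $t\geq 3$. Iwamasa, Kobayashi and Takazawa [7] solved the unweighted problem for fixed $t$ when the forbidden subgraphs are edge-disjoint or the maximum degree is at most $2t-1$. They list the case of general graphs as open. For $t=2$, Noguchi and Terao [15] gave an approximation scheme for the unweighted problem, and Mömke [13] recently solved the related weighted triangle-free 2-matching problem.

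On the structural side, Kobayashi, Szabó and Takazawa [10] proved that the degree sequences of $K_{t,t}$-free $t$-matchings form a jump system in every graph. They proved the weighted counterpart, M-convexity under vertex-induced weights, for bipartite graphs. Bérczi and Kobayashi [1] proved it for squares in subcubic graphs.

This paper removes the restrictions on the graph for every $t\ge3$. Assuming only that $w$ is vertex-induced on each member of $\mathcal K$, we prove the following.

- For fixed $t$, a minimum-weight $\mathcal K$-free $t$-factor can be found in strongly polynomial time (Theorem 4.5).
- Every inclusion-minimal subfamily of $\mathcal K$ that preserves the optimal value is vertex-disjoint (Theorem 2.3).
- The optimal value is an M-convex function of the degree sequence (Theorem 2.3).

Several ideas come from earlier work. Passing to a minimal subfamily that preserves the optimum is taken from Mömke [13]. Treating a small cluster of forbidden subgraphs as one constraint comes from [7], and repairing an overlap by a switch appears in [17]. Section 3 adapts to weights the blossom contraction of Kazda, Kolmogorov and Rolínek [8]; a duality theorem for such weighted systems is proved in [13]. Our table of near-perfect solutions is modeled on the matching algorithms in [11, Chapter 9] and [3].

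Section 2 proves the structural theorems. Section 3 solves the problem when the forbidden subgraphs lie in small edge-disjoint pieces. Section 4 reduces the general problem to that case, and Section 5 discusses $t$-matchings and the case $t=2$.

We end this section with notation and tools. Subgraphs are identified with their edge sets, and $d_X$ is the degree vector of $X$. We say that $X$ *covers* $K$ if every vertex of $K$ is incident to an edge of $X\cap K$. A *biclique* is the edge set of a complete bipartite graph. Unit and incidence vectors are denoted by $\chi$.

A *step from $x$ to $y$* is a vector $\sigma=\pm\chi_v$ with $\|x+\sigma-y\|_1=\|x-y\|_1-1$. A function $f:\mathbf Z^V\to\mathbf Q\cup\{+\infty\}$ with finite nonempty domain is *M-convex* if, for all $x,y$ in its domain and every step $\sigma$ from $x$ to $y$, some step $\tau$ from $x+\sigma$ to $y$ satisfies

$$f(x)+f(y)\ \ge\ f(x+\sigma+\tau)+f(y-\sigma-\tau).\tag{1}$$

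The domains of M-convex functions are exactly the finite *constant-parity jump systems* (see [14]). A linear function on such a set is M-convex. We use three known results.

**(M1)** M-convexity is preserved by translation, changing the sign of a coordinate, restriction to a box meeting the domain, adding an affine function, and direct sum. It is also preserved by splitting a coordinate into a sum of new coordinates, by aggregation (minimizing subject to prescribed sums over groups of coordinates), and by infimal convolution [9].

**(M2)** Suppose that the domain of $f$ is a constant-parity jump system. If (1) holds for some $\sigma,\tau$ whenever $\|x-y\|_1=4$, then $f$ is M-convex [14].

**(M3)** For any family $\mathcal K$ of copies of $K_{t,t}$, the degree vectors of the $\mathcal K$-free $t$-matchings form a constant-parity jump system ([10]; see [7, Theorem 2.3]).

Finally, let $0$ and $z$ lie in the domain of an M-convex function $f$. Applying (1) repeatedly with $x=0$ writes $z$ as a sum of vectors $p_i$ of $\ell_1$-norm two, with signs conforming to $z$, such that

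$$\sum_i\bigl(f(p_i)-f(0)\bigr)\le f(z)-f(0).\tag{2}$$

We call this *peeling* $z$.

## 2 Disjoint Certificates and M-Convexity

An *instance* is a tuple $(G,w,b,\mathcal K)$ in which $0\le b\le t$ and $w$ is vertex-induced on every member of $\mathcal K$. Unless stated otherwise, $t\ge3$. A member of $\mathcal K$ included in a $b$-factor is a connected component of that factor.

For $0\le d\le t$, let $f_{G,\mathcal K}(d)$ be the minimum weight of a $\mathcal K$-free $d$-factor. Its value is $+\infty$ if there is no such factor or $d$ is outside this range.

If the members of $\mathcal K$ are edge-disjoint, then $f_{G,\mathcal K}$ is M-convex, even for $t=2$. Indeed, the weight of a proper subgraph of a member is linear in its degree vector, and these vectors form a constant-parity jump system by (M3). Now take the convolution over the members and the remaining single edges, and restrict it to a box.

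Let $u,u'$ lie on one side of $K\in\mathcal K$ and $v,v'$ on the other. A *switch in $K$* replaces $uv,u'v'$ by $uv',u'v$, where the latter two edges were absent. It preserves the weight and the degrees within $K$.

**Proposition 2.1.** *Let $Z$ be a $b$-factor and $K\in\mathcal K$. By switches in $K$ that create no new copy of $K_{t,t}$, we can obtain in polynomial time a $b$-factor $Z'$ with the following property. If a member $L\subseteq Z'$ shares an edge with $K$, then $L\cap K=Z'\cap K$, and this set is a biclique. In particular, if $Z$ covers $K$, then $Z'$ includes no member other than $K$ that meets $V(K)$.*

*Proof.* Let $L\subseteq Z$ be a member sharing an edge with $K$. First suppose that $Z\cap K$ has an edge outside $L$. Both ends of this edge lie outside $V(L)$, so we may switch it with an edge of $K\cap L$. The new edges lie in a component with more than $2t$ vertices.

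Next suppose that $Z\cap K\subseteq L$ is not a biclique. Then there are $uv,u'v'\in Z\cap K$ with $uv'\in K\setminus Z$. Thus $u,v'$ lie on one side of $L$ and $u',v$ on the other, so $u'v\notin Z$. Switch $uv$ and $u'v'$. Since $t\ge3$, the new edges lie in one component, and that component contains a triangle.

Either switch destroys $L$ and creates no $K_{t,t}$, so repetition gives $Z'$. For the last assertion, a member of $Z'$ meeting $V(K)$ shares an edge with $K$, and the only biclique in $K$ that covers $K$ is $K$ itself. □

The next proposition interpolates between two factors.

**Proposition 2.2.** *Let $H\subseteq E$. Let $\mathcal L\subseteq\mathcal K$ consist of members edge-disjoint from $H$, and suppose that $f_{G-H,\mathcal L}$ is M-convex. Let $N_0,N_1$ be $\mathcal L$-free $b$-factors such that $s_i=d_{N_i\cap H}$ satisfy $\|s_1-s_0\|_\infty\ge3$. Then there are an $\mathcal L$-free $b$-factor $Z$ and $\eta\in(0,1)$ with*

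$$w(Z)\le(1-\eta)w(N_0)+\eta w(N_1),$$

*such that $d_{Z\cap H}$ lies coordinatewise between $s_0$ and $s_1$, and $1\le\|d_{Z\cap H}-s_0\|_\infty\le2$.*

*Proof.* Choose $u$ with $k=|s_1(u)-s_0(u)|\ge3$. Let $\psi(i,j)$ be the minimum of $f_{G-H,\mathcal L}(b-s)+f_{H,\emptyset}(s')$ over vectors $s,s'$ between $s_0$ and $s_1$ that agree outside $u$ and satisfy

$$|s(u)-s_0(u)|=i,\qquad |s'(u)-s_0(u)|=j.$$

By (M1), $\psi$ is M-convex. Also, $\psi(0,0)\le w(N_0)$ and $\psi(k,k)\le w(N_1)$.

Put $\bar\psi=\psi-\psi(0,0)$. Peeling $(k,k)$ gives some copies of $(1,1)$, together with equally many copies of $(2,0)$ and $(0,2)$. If the latter occur, (1) gives

$$\bar\psi(2,0)+\bar\psi(0,2)\ge\min\{2\bar\psi(1,1),\ \bar\psi(2,2)\}.$$

Hence $\bar\psi(j,j)\le(j/k)\bar\psi(k,k)$ for some $j\in\{1,2\}$. A solution attaining $\psi(j,j)$ is an $\mathcal L$-free $b$-factor with the required weight bound for $\eta=j/k$. If another coordinate still differs from $s_0$ by at least three, repeat with this factor as $N_1$. □

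For a number $\gamma$, call $\mathcal F\subseteq\mathcal K$ a *$\gamma$-certificate* if every $\mathcal F$-free $b$-factor has weight at least $\gamma$. If $\mathcal F$ is inclusion-minimal, each $K\in\mathcal F$ has a *witness* $Y_K$. This is a $b$-factor of weight less than $\gamma$ that includes $K$ and no other member of $\mathcal F$.

**Theorem 2.3.** *Let $t\ge3$, and let $w$ be vertex-induced on every member of $\mathcal K$.*

(i) *The function $f_{G,\mathcal K}$ is M-convex.*

(ii) *The members of a minimal $\gamma$-certificate are pairwise vertex-disjoint.*

(iii) *Let $K$ belong to a minimal $\gamma$-certificate $\mathcal F$. Let $N$ be a $b$-factor with $w(N)\le\gamma$ that includes no member of $\mathcal F$ vertex-disjoint from $K$. Then $K\setminus N$ has maximum degree at most two. In particular, $N$ covers $K$.*

*Proof.* We use induction on $|\mathcal K|$, for all instances simultaneously.

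**Assertion (iii).** Suppose that it fails. Let $\mathcal L$ consist of the members of $\mathcal F$ vertex-disjoint from $K$. By induction, Proposition 2.2 applies with $H=K$, $N_0=Y_K$ and $N_1=N$. It gives an $\mathcal L$-free $b$-factor of weight less than $\gamma$ that covers $K$ but does not include $K$. Proposition 2.1 makes this factor $\mathcal F$-free, a contradiction.

**Assertion (ii).** Suppose that distinct $K,L\in\mathcal F$ share a vertex. By (iii), $Y_L$ covers $K$. Proposition 2.1 then makes $Y_L$ $\mathcal F$-free without changing its weight, a contradiction.

**Assertion (i).** Write $f=f_{G,\mathcal K}$. By (M2) and (M3), it suffices to consider $x,y$ in its domain with $y-x=\sigma_1+\dots+\sigma_4$, where each $\sigma_i$ is a step from $x$ to $y$. For each two-element set $I\subseteq\{1,2,3,4\}$, put $z_I=x+\sum_{i\in I}\sigma_i$. Put $\gamma_0=(f(x)+f(y))/2$, and suppose that $f(z_I)+f(z_{\bar I})>2\gamma_0$ for all $I$.

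Subject to $p_1+\dots+p_4=0$, the sums $p_1+p_2$, $p_1+p_3$ and $p_1+p_4$ can be prescribed freely. We can therefore choose such a vector $p$ and a number $\gamma>\gamma_0$ with $f(z_I)+p(I)\ge\gamma$ for all six sets $I$.

Set $b=\max\{x,y\}$ on $V$, and add a vertex $r$ with $b(r)=2$. For each $\sigma_i=\pm\chi_v$, join $r$ to $v$ by a new path with $b=1$ on its inner vertices. The path has length two for the plus sign and length three for the minus sign. Its edge at $r$ has weight $p_i$, and its other edges have weight zero. The $b$-factors whose edges at $r$ are indexed by $I$ correspond to the $z_I$-factors of $G$.

Thus $\mathcal K$ is a $\gamma$-certificate in the new instance. By (ii), it includes a vertex-disjoint $\gamma$-certificate $\mathcal F$. Since $f_{G,\mathcal F}$ is M-convex and at most $f$, some $I$ satisfies

$$f_{G,\mathcal F}(z_I)+p(I)+f_{G,\mathcal F}(z_{\bar I})+p(\bar I)\le2\gamma_0<2\gamma.$$

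This contradicts the choice of $\mathcal F$. □

## 3 A Weighted Algorithm for Small Pieces

A *system* consists of a finite set $P$ of *positions* and a set of *nodes*. Each node $a$ has at most $r$ *ports*, located at distinct positions, where $r\ge2$ is a constant. It also has an explicitly given M-convex function $f_a$ on the subsets of its ports, with values in $\mathbf Z\cup\{+\infty\}$.

A *configuration* is a set $X$ of ports with finite cost $c(X)=\sum_a f_a(X_a)$, where $X_a$ is its part at $a$. Its *load* $\ell_X(x)$ is the number of its ports at position $x$. An *$x^{\pm}$-configuration* has load $\mathbf 1\pm\chi_x$. Such configurations are called *near-perfect*, with *defect* at $x$. A *table* specifies one $x^-$-configuration $X_x$ for each $x\in P$.

Consider a system with a table whose entries all cost zero. It is *nonnegative* if every near-perfect configuration has nonnegative cost. It is *strict* if, in addition, $X_x$ is the only $x^-$-configuration of cost zero, for every $x$. The following algorithm accepts every strict system and accepts only nonnegative systems.

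**Algorithm Test**

**Step 0:** If $|P|=1$, accept.

**Step 1:** Add a node with two ports. Using neither port costs zero, and using just one is forbidden. Using both costs so much that every configuration doing so has positive cost. Call a $y^+$-configuration *immediate* if it arises from some $X_x$ by adding the ports at $x$ and $y$ of a single node. The new node ensures that one exists. Reject if an immediate configuration has negative cost.

**Step 2:** Number the ports $1,\dots,k$, and put

$$\varepsilon(X)=\sum_{q\in X}3^q,\qquad c_1(X)=3^{k+2}c(X)+\varepsilon(X)+\sum_{x\in P}\varepsilon(X_x)(\ell_X(x)-1).$$

Choose an immediate configuration $Z$ minimizing $c_1$, and put $\theta=c_1(Z)\ge0$. Replace the cost by

$$c(X):=2c_1(X)-\theta(|X|-|P|+1).$$

**Step 3:** Let $y$ be the defect of $Z$, and put $R=X_y$. Let $C$ be the set of positions having a port in $Z\triangle R$. Call the positions in $C$ and their ports *inner*, and all others *outer*. Reject if flipping two inner ports of a single node turns $R$ into a configuration of negative cost.

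**Step 4:** Replace $C$ by one position $h$. At each node with inner ports, replace those ports by a single port at $h$. Writing $R^{\rm in}_a$ for the inner part of $R_a$, define, for sets $S$ of outer ports,

$$f'_a(S)=f_a(S\cup R^{\rm in}_a),\qquad f'_a(S+h)=\min_{q\text{ inner at }a}f_a\bigl(S\cup(R^{\rm in}_a\triangle\{q\})\bigr).$$

Let $X'_h$ be the outer part of $R$. For an outer position $z$, let $X'_z$ consist of the outer part of $X_z$, together with the new port of each node at which $X_z\triangle R$ has an odd number of outer ports. Reject unless these sets form a table of cost zero. Otherwise, recurse on the contracted system.

The affine terms in Step 2 can be distributed among the nodes. The functions in Step 4 are M-convex by (M1): reflect the inner coordinates belonging to $R$, aggregate all inner coordinates, and restrict their sum to $\{0,1\}$.

The nonempty set $Z\triangle R$ has an even number of ports at each node, so $|C|\ge2$. Hence the recursion has depth at most $|P|$. Each level adds at most two ports and increases the length of the numbers by polynomially many bits. The algorithm therefore runs in polynomial time.

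For the analysis, let $g(\Phi,\delta)$ be the minimum cost, after Step 2, of a configuration whose inner ports differ from $R$ exactly in $\Phi$ and whose outer load is $\mathbf 1+\delta$. By (M1), $g$ is M-convex.

**Proposition 3.1.** *If* Test *accepts, the system is nonnegative.*

*Proof.* If $|P|=1$, parity determines the state of each node, so the table entry is the only configuration. Otherwise, the contracted system is nonnegative by induction. A near-perfect configuration of negative cost still has negative cost after Step 2, so it suffices to consider the new cost.

Nonnegativity of the contracted system gives $g(0)=0$. It also gives $g\ge0$ for one inner flip with one outer defect, and for two inner flips at different nodes with no outer defect.

Now let $W$ have two inner flips at the same node and no outer defect. Apply (1) to $W$ and $R$ at this node, starting with one of the flips. If the second step is the other flip, the resulting configurations have nonnegative cost by Step 3 and $g(0)=0$. If the second step is at an outer port, each resulting configuration has one inner flip and one outer defect. In both cases $c(W)\ge0$.

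Peeling the vector $(\Phi,\delta)$ of a near-perfect configuration yields only the kinds of vectors just considered. Its cost is nonnegative by (2). □

For the converse, note that the perturbation in Step 2 has the following consequence.

$(*)$ If two pairs of configurations have the same total load and total cost, their incidence vectors have the same sum. In particular, a configuration is determined by its load and cost.

This holds because a nonzero sum $\sum_q a_q3^q$ with $|a_q|\le2$ has absolute value less than $3^{k+2}$, and the sum vanishes only when all $a_q$ do.

**Proposition 3.2.** *Suppose that the input is strict. After Step 2, the system is still strict. The near-perfect configurations of cost zero with defect in $C$ form a cyclic sequence of length $2|C|$, containing an $x^-$- and an $x^+$-configuration for each $x\in C$. Consecutive terms differ in two ports of one node, located at their two defects. Any $|C|$ consecutive steps flip each port of $Z\triangle R$ exactly once.*

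*Proof.* The table entries remain the unique cheapest $x^-$-configurations, and still cost zero. For the moment, choose $Z$ and $\theta$ by minimizing $c_1$ over all $y^+$-configurations and all $y$. The resulting system is nonnegative.

Put $D=Z\triangle X_y$. We maintain two zero-cost near-perfect configurations $W$ and $W\triangle D$, with defects of opposite signs at a common position $x$. Initially $W=X_y$. Exactly two ports at $x$ lie in $D$. Choose one, avoiding the port just flipped, and apply (1) at its node. This flips it and a port of $D$ at another position, in both configurations. The results are near-perfect and have total cost at most zero, so both cost zero.

Continue until a position first repeats, say $x_i=x_j$ with $i<j$. Then $W_i\ne W_j$, because both ports of $D$ at $x_{i+1}$ were flipped exactly once. By $(*)$, the two defects have opposite signs and $W_j=W_i\triangle D$. These steps therefore flip all of $D$. They visit each position of $C$ once, so they flip each port of $D$ exactly once. Repeating them on the complementary configurations closes the required cycle. By $(*)$, the cycle contains every zero-cost near-perfect configuration with defect in $C$.

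Some step of the cycle passes from a minus defect to a plus defect. Its first term is a table entry, so its second term is immediate. Hence the value of $\theta$ used here equals the one in Step 2, and the argument applies to the algorithm's choice of $Z$. □

Keep the assumption that the input is strict. All terms of the cycle have the same outer ports as $R$. For a configuration $W$ and a term $U$, call the inner ports of $W\triangle U$ the *flips*. The pair $(W,U)$ is *regular* in either of two cases:

- There are two flips, and all outer loads equal one.
- There is one flip, and the outer load is $\mathbf 1\pm\chi_z$ for some $z$.

**Proposition 3.3.** *If $(W,U)$ is regular, then $c(W)\ge0$. If equality holds, some near-perfect configuration of cost zero has the same outer ports as $W$.*

*Proof.* Let $\varphi$ be a flip at position $x$. Its *target* is the $x^-$-term of the cycle if $\varphi\notin U$, and the $x^+$-term otherwise. The terms that agree with $U$ at $\varphi$ form an arc or the whole cycle, and include the target. Define the *distance* of $(W,U)$ as the length of a shortest such arc from $U$ to a target, over all flips. At distance zero, $W$ is itself near-perfect, and the assertion holds.

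Choose a counterexample minimizing, in this order, $c(W)$, the number of outer ports in $W\triangle R$, and the distance. Then $c(W)\le0$, and no regular pair has smaller cost.

Let $\varphi$ attain the distance. Let $U'=U\triangle\{\alpha,\beta\}$ be the next term on its arc, where $\alpha$ is at the defect of $U$. The port $\alpha$ is not a flip, since the distance is positive. Neither is $\beta$, since otherwise $(W,U')$ would be a counterexample of smaller distance.

As arguments of $g$, the configurations $W$ and $U'$ therefore differ in four unit coordinates: $\alpha,\beta,\varphi$, and a fourth one $\omega$, which is the second flip or the outer defect. Apply (1), starting with $\alpha$. We obtain configurations $W'$ and $W''$, from $W$ and $U'$ respectively, with

$$c(W')+c(W'')\le c(W).$$

**Case 1 (the second step is $\beta$).** Here $W''$ has the load of $U$, so $c(W'')\ge0$, and $(W',U')$ is regular. Minimality gives $c(W')=c(W)$ and $c(W'')=0$. By $(*)$, we have $W''=U$, and $W'$ has the same outer ports as $W$. Thus $(W',U')$ is a counterexample of smaller distance.

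**Case 2 (the second step is $\varphi$ or $\omega$).** Here $W'$ is near-perfect and $(W'',U)$ is regular. Minimality gives $c(W')=0$ and $c(W'')=c(W)$. By $(*)$, the outer ports of $W\triangle R$ are partitioned between $W'\triangle R$ and $W''\triangle R$.

Suppose that the unused coordinate among $\varphi,\omega$ is a flip $q$. Then $W'$ lies on the cycle and equals $U\triangle\{\alpha,q\}$. Only the two neighbors of $U$ differ from it in two ports, and only $U'$ among them differs at $\alpha$. This gives $q=\beta$, a contradiction.

Hence $W'$ has an outer defect, and $W''$ has fewer outer differences from $R$ than $W$ has. The assertion therefore holds for $W''$. Thus $c(W'')=0$, and $W''$ has the outer ports of a zero-cost near-perfect configuration. That configuration has its defect in $C$, so its outer ports are those of $R$. It follows that $c(W)=0$ and that $W'$ has the same outer ports as $W$, a contradiction. □

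**Proposition 3.4.** Test *accepts every strict system.*

*Proof.* Step 1 does not reject. By Proposition 3.3 with $U=R$, Step 3 does not reject either. A near-perfect configuration of the contracted system represents either a regular pair $(W,R)$ or a configuration with the load of $R$. Hence its cost is nonnegative, and $X'_h$ is the only $h^-$-configuration of cost zero.

Let $z$ be outer. By Proposition 3.3, a contracted $z^-$-configuration of cost zero has the outer ports of $X_z$. By parity at each node, it equals $X'_z$. To see that one exists, peel the vector of $X_z$ in $g$. The parts have nonnegative values with sum at most zero, so the part containing the defect at $z$ has value zero.

Thus Step 4 produces a strict system, and induction completes the proof. □

We now turn the test into an optimization algorithm.

**Theorem 3.5.** *Fix $t\ge2$. Suppose that $E$ is partitioned into given pieces with boundedly many vertices each, and that every member of $\mathcal K$ lies within one piece. Suppose also that $f_{H,\mathcal K_H}$ is M-convex for each piece $H$, where $\mathcal K_H$ consists of the members within $H$. Then, for $b\le t$, we can find a minimum-weight $\mathcal K$-free $b$-factor, or decide that none exists, in polynomial time.*

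*Proof.* We may assume that $w$ is integral and that $b(V)$ is positive and even. Create $b(v)$ positions for each vertex $v$. For each piece $H$, create a node with ports at the positions of its vertices. Its function is obtained from $f_{H,\mathcal K_H}$ by splitting, and is computed by enumeration. Configurations of load $\mathbf 1$ represent $\mathcal K$-free $b$-factors, with the same optimal value.

Add a position $\rho$. Join all positions in an odd cycle of artificial two-port nodes, each allowing both ports or neither. Make their use so expensive that an optimal $\rho^-$-configuration avoids them whenever possible. It remains to compute an optimal table.

We can use Test to accept a table whose entries are all unique optima, and to reject a table with a nonoptimal entry. Indeed, run it with the cost

$$c(X)+\sum_x c(X_x)(\ell_X(x)-1)+\mu(|X|-|P|+1),$$

where $\mu$ is large enough to make every $x^+$-configuration nonnegative.

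Replace $c$ by $4(3^{k+2}c+\varepsilon)$, with $k$ and $\varepsilon$ as in Step 2. Add a penalty $\Omega$ to every nonartificial port, where $\Omega$ is a sufficiently large multiple of $4\cdot3^{k+2}$. The optimal table now consists of the near-perfect matchings of the artificial cycle. We remove the penalties one port at a time.

While the cost of a port $q$ is reduced by $\lambda\in[0,\Omega]$, each table entry changes at most once. It changes from the unique optimum without $q$ to the unique optimum with $q$. The breakpoints are multiples of four, and differ from $0$ and $\Omega$. By the argument for $(*)$, all entries changing at the same breakpoint change by the same vector $\Delta\in\{0,\pm1\}^k$.

Binary search with Test, over values $\lambda\equiv1\pmod4$ up to $\Omega+1$, finds the next breakpoint $\lambda^*$ if there is one. At $\lambda^*+1$, add $2e$ to the cost of a port $q'$, where $e=\pm1$. Each replacement entry then costs $-1+2e\Delta(q')$ more than the old entry. Every other competitor remains worse, because its gap at $\lambda^*$ was at least four. Hence Test accepts the old table exactly when $e\Delta(q')=1$.

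These tests determine $\Delta$. We add it to every entry for which the result is a cheaper configuration at $\lambda^*+1$. There are at most $|P|$ breakpoints per port, and all numbers have polynomial length. □

## 4 Extension to Overlapping $K_{t,t}$

Let $t\ge3$ again, and let $M$ be a $\mathcal K$-free $b$-factor. If $M$ is optimal, Theorem 2.3 provides a disjoint certificate, but does not identify it. We construct from $M$ a family that includes every minimal $w(M)$-certificate and lies in small pieces.

Call $K\in\mathcal K$ *close* to an edge set $N$ if $F=K\setminus N$ has maximum degree at most two and one of the following holds:

- $|F|\le2$.
- $F$ is a path with three edges.
- $|F|=4$, and at least three vertices have degree two in $F$.

A vertex of $K$ incident to no edge of $F$ is *full*. A close member has a full vertex, since $F$ meets at most five vertices. It follows that $K\cap N$ is connected and spans $V(K)$.

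**Proposition 4.1.** *Under the hypotheses of Theorem 2.3*(iii)*, $K$ is close to $N$.*

*Proof.* Put $y=d_{K\setminus N}$. We know that $y\le2$, and may assume $y\ne0$. Let $\pi$ induce $w$ on $K$. For $s\in\mathbf Z^{V(K)}$, let $\hat s$ equal $s$ on $V(K)$ and $b$ elsewhere. Define the M-convex function

$$h(s)=f_{G-K,\ \mathcal F\setminus\{K\}}(\hat s)+\sum_{v\in V(K)}\pi(v)(t-s(v)),$$

where $G-K$ is obtained by deleting the edges of $K$. Put $\bar h=h-h(0)$ and $\delta=\gamma-h(0)$. The witness $Y_K$ shows that $\delta>0$, and $N$ shows that $\bar h(y)\le\delta$.

Call $s$ *realizable* if it is the degree vector of a nonempty $J\subseteq K$. In that case, adding $K\setminus J$ to a solution for $h(s)$ gives an $\mathcal F$-free $b$-factor, by Theorem 2.3(ii). Hence

$$\bar h(s)\ge\delta\quad\text{for realizable }s.\tag{3}$$

A nonzero vector $0\le s\le y$ with equal sums on the two sides is realizable unless $s=2\chi_u+2\chi_v$. To see this, realize it by a bipartite multigraph, and remove each double edge by switching with another edge.

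A *pairing* of such a vector $s$ writes it as a sum of *pairs* $\chi_u+\chi_v$. Its cost is the sum of their $\bar h$-values. A pair $2\chi_u$ is a *double*. Group the pairs into *blocks*, each consisting of either one pair meeting both sides, or one pair from each side. A block of two doubles is *bad*. Call a pairing *rigid* if it has one block, or if it has two blocks and every grouping contains a bad block.

We claim that every pairing other than a single bad block costs at least $\delta$, and costs more than $\delta$ unless it is rigid. We use induction on $\|s\|_1$.

If there are $m\ge3$ blocks, omitting any one leaves cost at least $\delta$. Summing these inequalities shows that the total cost is at least $m\delta/(m-1)$. If there are two blocks and neither is bad, the cost is at least $2\delta$. This settles the nonrigid case.

The remaining rigid pairings have one of three forms:

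- One block that is not bad.
- A bad block and one pair meeting both sides.
- Two pairs from each side, at least three of which are doubles.

In each form, the pairs have disjoint supports and $s$ is realizable. Suppose that such an $s$ has a pairing of cost less than $\delta$. Choose one with the fewest doubles; it is rigid.

Add its pairs one at a time, with the doubles last. Suppose that the partial sum $s'\ne0$ has $\bar h(s')$ at most its accumulated cost, and let $p$ be the next pair. Apply (1) to $p$ and $s'$, starting by removing a unit from $p$. One possibility is $\bar h(s'+p)\le\bar h(s')+\bar h(p)$. The other is that a unit of $p$ is exchanged with a unit of $s'$. In that case, peeling the modified $s'$ gives another pairing of $s$ of cost less than $\delta$. If $p$ is a double, this pairing has fewer doubles. If $p$ is not a double, the original pairing had one pair on each side, and the new one has two pairs meeting both sides, so it is nonrigid. Both outcomes are impossible.

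Thus $\bar h(s)<\delta$, contradicting (3). This proves the claim.

Finally, peeling $y$ gives a pairing of cost at most $\delta$. It is not a single bad block, because $y$ is realizable. It therefore has one of the three forms above, which imply the three alternatives in the definition of closeness. □

From now on, "close" and "full" refer to $M$ unless stated otherwise. A close member has full vertices on both sides, with one exception. The exception occurs when $t=3$ and $K\cap M$ is a tree with three legs of lengths $1,2,2$. We call such a member a *spider*. Its unique full vertex is its *center*, and the two edges of $K\cap M$ not incident to the center are its *feet*.

A close member $K$ is a *candidate* if it satisfies both conditions below.

**Condition (a).** For every other close member $L$ sharing an edge with $K$, the set $K\cap L$ is a biclique containing every full vertex of $L$.

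**Condition (b).** If $K$ is a spider, its center is not incident to a foot of any spider.

**Proposition 4.2.** *Every member of a minimal $w(M)$-certificate $\mathcal F$ is a candidate.*

*Proof.* Let $K\in\mathcal F$. It is close by Proposition 4.1.

For (a), let $u$ be an end of an edge of $K\cap L$. Let $\mathcal L$ consist of the members of $\mathcal F$ edge-disjoint from $L$. Apply Proposition 2.2 with $H=L$, $N_0=M$ and $N_1=Y_K$. If their degrees in $L$ already differ by at most two, use $Y_K$ itself. We obtain an $\mathcal L$-free $b$-factor $Z$ with $w(Z)<w(M)$.

Every full vertex of $L$ has degree at least $t-2\ge1$ in $Z\cap L$. The vertex $u$ also has positive degree there, because it does in both $M\cap L$ and $Y_K\cap L$.

Apply Proposition 2.1 to $Z$ and $L$. The resulting factor $Z'$ must include some $K'\in\mathcal F$, and $K'$ shares an edge with $L$. Thus $K'\cap L=Z'\cap L$ is a biclique containing $u$ and all full vertices of $L$. Since $\mathcal F$ is vertex-disjoint, $K'=K$.

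For (b), suppose that the center $v$ of $K$ lies on a foot $vz$ of a spider $L$. Switch the two feet of $L$ to obtain a $b$-factor $N$ with $w(N)=w(M)$. The graph $N\cap L$ is connected, so every member included in $N$ contains $v$. Proposition 4.1 therefore says that $K$ has a full vertex with respect to $N$.

However, both $v$ and $z$ have lost an edge of $K$. The new edge at $v$ is not in $K$. If the new edge at $z$ is in $K$, its other end previously missed two edges of $K$. So no vertex of $K$ is full with respect to $N$, a contradiction. □

Call two candidates *adjacent* if they share an edge. A *cluster* is a connected component under this relation.

**Proposition 4.3.** *The number of vertices in the union of a cluster is bounded by a function of $t$.*

*Proof.* A candidate that is not a spider has an edge with two full ends. By (a), all its neighbors contain that edge and are pairwise adjacent. Hence the inner terms of a shortest path of candidates are spiders.

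Let $K$ and $L$ be adjacent candidates that are spiders. By (a), the center of $K$ lies in $L$. By (b), it is an end of the length-one leg of $L$. A spider contains all three $M$-edges at its center, so $K$ contains this leg. Thus any two spider neighbors of $L$ are adjacent, and a shortest path has no three consecutive spiders.

Each cluster therefore has diameter at most three. Every candidate is spanned by a connected subgraph of $M$ on $2t$ vertices. All vertices of the cluster consequently lie within distance $8t$ of one vertex in the graph $M$, whose maximum degree is at most $t$. □

We can now **test the optimality of $M$ in polynomial time**. Take the unions of the clusters and the remaining single edges as pieces, and forbid only the candidates. Theorems 2.3(i) and 3.5 solve this relaxation. By Proposition 4.2, its optimal value equals $w(M)$ exactly when $M$ is optimal for $\mathcal K$.

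A better solution of the relaxation need not be $\mathcal K$-free. To find a feasible improvement, we use the test to simplify the instance.

Discard members containing a vertex with $b<t$, since no $b$-factor includes them. Suppose that $M$ covers $K$. To *detach* $K$, perform the following operations.

- Delete the edges of $K$, and add a disjoint copy $\hat K$ with the same weights and with $b=t$.
- For each $v\in V(K)$, set $b(v)=t-1$. Join $v$ to its copy by $t-1$ new paths of length two, with zero weights and with $b=1$ at their middle vertices.
- Replace all members meeting $V(K)$ by the single member $\hat K$.

The factors of the new instance correspond, with equal weights, to the old $b$-factors that cover $K$. Indeed, if $v$ has degree $d\ge1$ within $K$, attach $t-d$ middle vertices to its copy and the other $d-1$ to $v$. In particular, $M$ carries over. Conversely, Proposition 2.1 converts any feasible solution of the new instance into a $\mathcal K$-free $b$-factor of the same weight.

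Members not created by detaching are called *original*.

**Algorithm Improve** (for a nonoptimal $M$)

**Step 0:** If deleting an edge outside $M$, together with the members containing it, leaves $M$ nonoptimal, do so and repeat Step 0.

**Step 1:** If detaching an original member covered by $M$ leaves $M$ nonoptimal, do so and return to Step 0.

**Step 2:** Solve the remaining instance by Theorem 3.5. Undo the operations in reverse order, using Proposition 2.1 for each detachment.

**Proposition 4.4.** Improve *finds a $\mathcal K$-free $b$-factor of weight less than $w(M)$ in polynomial time.*

*Proof.* Each detachment removes an original member and adds boundedly many edges, so there are polynomially many operations. The detached copies are vertex-disjoint. It therefore suffices to show that no original member remains at Step 2.

Let $Y$ be a feasible solution of the remaining instance with $w(Y)<w(M)$. By Step 0, it contains every edge outside $M$. Suppose that an original member $K$ remains. By Step 1, $M$ and $Y$ do not both cover $K$. Choose a vertex $x$ of $K$ left uncovered by one of them.

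If $x$ is uncovered by $M$, its $t$ edges in $K$ all belong to $Y\setminus M$. If it is uncovered by $Y$, they all belong to $M\setminus Y$. In either case, $Y$ has $t$ edges outside $M$ at $x$.

Let $H$ be the set of these edges, and let $\mathcal L$ consist of the members avoiding $x$. Proposition 2.2, with $N_0=M$ and $N_1=Y$, gives an $\mathcal L$-free $b$-factor $Z$ with $w(Z)<w(M)$ that omits some $e\in H$.

By Step 0, $M$ is optimal in $G-e$. So $Z$ includes a member $L$ of a minimal $w(M)$-certificate for $G-e$. This member contains $x$, is original, and is the only member included in $Z$. By Theorem 2.3(iii), $M$ covers $L$. By Step 1, $Y$ does not.

Apply Proposition 2.2 once more, with $H=L$, $N_0=Z$ and $N_1=Y$, forbidding the members vertex-disjoint from $L$. The result has weight less than $w(M)$ and covers $L$ without including it. Thus detaching $L$ leaves $M$ nonoptimal, contrary to Step 1. □

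It remains to control the number of improvements.

**Algorithm Minimum-Weight $\mathcal K$-Free $t$-Factor**

**Step 0:** By the method of Frank and Tardos [5], replace $w$ by an integer vector of encoding length polynomial in $|E|$, preserving the sign of $wz$ for every $z\in\{0,\pm1\}^E$. Put $B=1+4\sum_e|w(e)|$.

**Step 1:** Take two copies of $(G,w,\mathcal K)$, with $b=t$. Join the two copies of each vertex by $t$ new paths of length three, with $b=1$ on their inner vertices. Designate one end edge of each path as a *slack edge*. Give it weight $-B$, and give the other two edges weight zero. Let $M$ consist of both end edges of every such path.

**Step 2:** Raise the weights of the slack edges to $B$, one edge $e$ at a time. If $M$ ceases to be optimal, find by binary search the largest integer weight $\lambda$ of $e$ at which it is optimal. Run Improve with $w(e)=\lambda+1$, and replace $M$ by its output before setting $w(e)=B$.

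**Step 3:** If $M$ uses a slack edge, report that no $\mathcal K$-free $t$-factor exists. Otherwise, return its restriction to one copy of $G$.

Step 0 preserves the optimal solutions. It also preserves the equations $w(uv)+w(u'v')=w(uv')+w(u'v)$ that characterize vertex-induced weights on a complete bipartite graph. Slack edges lie in no member, so changing their weights is allowed.

The factor in Step 1 is optimal by the choice of $B$. In Step 2, $M$ remains optimal among the solutions using $e$, so the output of Improve avoids $e$. It beats $M$ at weight $\lambda+1$, but not at weight $\lambda$. By integrality, it ties with $M$ at $\lambda$, and is therefore optimal for every weight of $e$ that is at least $\lambda$.

At the end, the choice of $B$ ensures that slack edges are avoided whenever a $\mathcal K$-free $t$-factor exists. In that case both copies carry optimal factors. There are at most $t|V|$ calls to Improve, and all numbers after Step 0 have length polynomial in the size of the graph. Since $|\mathcal K|\le|V|^{2t}$, we have proved the main theorem.

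**Theorem 4.5.** *Fix $t\ge3$. Let $G$ be any simple graph, let $\mathcal K$ be any family of its subgraphs isomorphic to $K_{t,t}$, and let $w\in\mathbf Q^E$ be vertex-induced on every member of $\mathcal K$. In strongly polynomial time, one can find a minimum-weight $\mathcal K$-free $t$-factor or decide that none exists.*

## 5 Concluding Remarks

Under the assumptions of Theorem 4.5, the same algorithm finds a maximum-weight $\mathcal K$-free $t$-matching. Replace $w$ by $-w$, and raise the slack weights only to zero. A feasible factor of the doubled graph then consists of two $\mathcal K$-free $t$-matchings with the same degrees, completed by path edges. At an optimum, both have maximum weight.

For $t=2$, Theorem 3.5 and the observation at the beginning of Section 2 give a polynomial algorithm when the forbidden squares are edge-disjoint and $w$ is vertex-induced on each. We do not settle the case of arbitrarily overlapping squares. Our reduction needs a vertex of $K_{t,t}$ to retain an edge after losing two, and Theorem 2.3(ii) is false for $t=2$. For example, take $G=K_4$, $b=2$, $w=0$ and $\gamma=1$. The only certificate consists of all three squares, and any two of them share edges.
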